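# Complexity of Timid State Characterization without an Agreed Order

Claude

*Autonomous unpublished manuscript*

Gold showed that a finite automaton can be identified in polynomial time from data containing a suitable sample, provided that the sample and the identification rule select test states in the same order. This paper proves two lower bounds for the case in which no order is agreed. Call a rule *timid* if it creates a state only when the transition under consideration cannot consistently be sent to an existing state. Gold's timid state characterization, RPNI and Blue-Fringe are of this kind. Unless P = NP, for every ε > 0 every polynomial time timid rule fails on some prefix-complete binary sets of $N$ data which contain a hole-free state characterization matrix for a target with at most $N^{\varepsilon}$ states. Its guess either contradicts the data or has more than $N^{1-\varepsilon}$ states, even if the rule is told the target. The second bound applies to all algorithms. If the matrix lacks $k$ data and its location is known, $2^k$ trials give a consistent automaton no larger than the target. If the location is unknown, this task is W[2]-hard with parameter $k$.

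*Contents.* 1. *Introduction.* The order in Gold's theorem; Timid rules; Earlier work. 2. *Summary of Complexity Results.* 3. *Terminology and Notation.* Automata and data; Frames; Timid runs; Collisions; Rings. 4. *An Automaton with Locks.* Packing question; Units; Authorized paths; Openers and probes; The data. 5. *Assignments Which Cannot Be Refuted.* 6. *Theorem 1: Steering a Timid Run Is NP-Hard.* 7. *Theorem 2: Few Holes in an Unknown Matrix.*

## 1. INTRODUCTION

### *The Order in Gold's Theorem*

Gold (1978) proved that minimum automaton identification from arbitrary data is NP-complete. His Theorem 4 gives a positive counterpart. Choose one input string, called a test state, for each state of the target. Supply data which distinguish the test states from one another and determine their transitions and outputs. Then a simple rule, timid state characterization, recovers the target in polynomial time, whatever other correct data are present.

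At the end of that proof Gold points out a restriction. The test states used to prepare the data have to be the ones that the rule will find. He ensures this by having the preparation follow the rule's own order of search. Data obtained from a conformance test, or from someone else's experiments, need not respect that order, although they may determine the target just as completely. The subject of this paper is the cost of removing the restriction.

### *Timid Rules*

Gold's rule adds a test state only when the data show it to be different from all the earlier ones. Its best known successors keep this principle. RPNI (Oncina and García, 1992) uses a stronger test of difference, which follows the consequences of the merges already made. Blue-Fringe (Lang, Pearlmutter, and Price, 1998) also lets the data determine which merge is tried next. One may go on to add look-ahead, beam search or limited backtracking over these choices.

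On data of Gold's kind, some sequence of choices always leads to the target. So one might expect a sufficiently good heuristic to replace the agreed order. It will be shown that, unless P = NP, no polynomial time heuristic does so, even approximately.

### *Earlier Work*

Following Gold (1978) and Angluin (1978), Pitt and Warmuth (1993) showed that the minimum number of states is NP-hard to approximate within any polynomial. Chalermsook, Laekhanukit, and Nanongkai (2014) obtained hardness within a factor $N^{1-\varepsilon}$ for $N$ data. Dumitru, Yoshinaka, and Shinohara (2026) treat prefix-closed binary samples. In these results the difficulty is to discover a small automaton. In Theorem 1 below the small automaton is supplied, and in the favorable case the data contain a proof that it is the unique minimum one.

The closest work on the role of order is that of de la Higuera, Oncina, and Vidal (1996) and García, López, and Vázquez de Parga (2012). They ask how large a sample must be when it is prepared for a given merging strategy. Here the data are already sufficient for some order, and the bound applies to all polynomial time strategies at once.

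Hole-free matrices are the observation tables of Angluin (1987), and they correspond to the test suites of Vasilevskii (1973) and Chow (1978); see Berg *et al.* (2005). Two devices in the proofs are standard: the use of counting cycles to force many states, as in Pitt and Warmuth (1993), and the classification of the states of an unknown machine by their responses, as in conformance testing.

## 2. SUMMARY OF COMPLEXITY RESULTS

### *Steering a Timid Run*

Fix $0<\varepsilon<1/2$. Suppose we are given $N$ prefix-complete binary data and an automaton with at most $N^\varepsilon$ states which agrees with them. Theorem 1 says that it is NP-hard to distinguish the following cases:

1. The data contain a hole-free matrix for the automaton, so that Gold's own procedure finds it when run in a suitable order.
2. Every timid run whose result agrees with the data creates more than $N^{1-\varepsilon}$ states.

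The tree of the data, with no merging at all, has $N+1$ states. So the exponent is the best possible. Unless P = NP, every polynomial time timid rule does little better than this tree on some data of the first kind.

This is a lower bound for a method. It does not apply to algorithms which may create a state voluntarily, or which merge arbitrary pairs of nodes of the tree.

### *Matrices with Few Holes*

Theorem 2 places no restriction on the algorithm. Suppose a matrix for the target lacks only $k$ data. If its row and column labels are given, Gold's hole filling takes $2^k$ trials. If they are not given, then under the exponential time hypothesis (ETH) no algorithm finds a consistent automaton as small as the target in time $f(k)L^{o(k)}$, where $L$ is the input length. With logarithmically many holes, the problem is thus polynomial when the labels are known and, under ETH, is not polynomial when they are unknown.

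## 3. TERMINOLOGY AND NOTATION

### *Automata and Data*

The input alphabet is $U=\{0,1\}$, the outputs are 0 and 1, and $\phi$ is the null string. Automata are Mealy machines with an initial state. The *value* of a nonnull string is the last output it produces. In the automata constructed here each state has a label, and a transition outputs the label of the state it enters.

*Data* $D$ assign values to finitely many nonnull strings. $D$ is *prefix-complete* if every nonnull prefix of a data string is a data string. Time is measured against the total length of the input.

### *Frames*

A *frame* of an automaton $B$ is a pair $(T,E)$ of finite sets of strings such that:

1. $T$ is closed under prefixes and contains exactly one string leading to each state of $B$.
2. $E$ consists of nonnull strings, contains $U$, and is closed under nonnull suffixes.
3. Any two states of $B$ give different values to some member of $E$.

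The strings of $(T\cup TU)E$ on which $D$ is undefined are *missing*. If none is missing, $D$ *covers* the frame. If $D$ also agrees with $B$, then Gold's data matrix $M(D,T,E)$ has no holes, and $B$ is the unique minimum automaton which agrees with $D$. Such data include a sample $D_b$ of the kind used in Gold's Theorem 4, with $T$ as its set of test states.

### *Timid Runs*

A *stage* consists of a finite set $S$ of test states, closed under prefixes, and a partial function $f:S\times U\to S$ with $f(t,u)=tu$ whenever $tu\in S$. The stage is *admissible* if there is an automaton agreeing with $D$ in which $tu$ and $f(t,u)$ lead to the same state whenever $f(t,u)$ is defined. This automaton may have any number of states. Admissibility is the condition checked by the usual merge-and-fold test.

A *timid run* starts with $S=\{\phi\}$ and $f$ empty. At each step it selects any pair $(t,u)$ at which $f$ is undefined, and does one of the following.

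- *Assignment.* Set $f(t,u)=t'$ for any $t'\in S$.
- *Promotion.* Add $tu$ to $S$ and set $f(t,u)=tu$. This is permitted only if no assignment at $(t,u)$ would give an admissible stage.

The run ends when $f$ is total. Its *result* has state set $S$, transition function $f$, and any output function. A rule is *timid* if its guess is always the result of some timid run on its data. Nothing is assumed about how the rule finds the run.

Gold's timid state characterization is timid in this sense, since two strings which are obviously different in his sense cannot be identified admissibly. So are RPNI and Blue-Fringe. If a procedure leaves undefined the transitions that no datum uses, we complete its run by arbitrary assignments.

### *Collisions*

Given a stage, follow a string from $\phi$ by means of $f$ for as long as possible. This *trace* ends at a test state and leaves an unread *remainder*. The string is *traced* if the remainder is null. Two strings *collide* if their traces end at the same test state with the same remainder.

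**LEMMA 1.** *If colliding data strings always have equal values, the stage is admissible.*

*Proof.* Attach the remainders of the data strings to the test states as trees. Each data string now leads to a node, and two lead to the same node only if they collide. Label these nodes according to $D$. Choose the other labels and the undefined transitions arbitrarily. ∎

### *Rings*

A *ring* of length $\ell$ has states at positions $0,\dots,\ell-1$. Position 0 is its *entry*. Position $\ell-1$ has label 1, and the others have label 0. Input 1 advances the position modulo $\ell$. Input 0 leaves the state unchanged unless something else is specified. Positions which it leaves unchanged are *idle*.

The state at position $i$ has *type* $(\ell,i)$. The first two positive integers $k$ for which $1^k$ has value 1 from this state are at most $2\ell$, and they determine the type.

## 4. AN AUTOMATON WITH LOCKS

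### *Packing Question*

We are given a set of *options*. Each option $v$ has a color in $\{1,\dots,m\}$ and a set $R_v$ of two *resources*. Every color occurs, and $m\ge2$. A *packing* is a set of options with distinct colors and disjoint resource sets.

It is NP-hard to distinguish instances with a packing of size $m$ from instances with no packing of size $m-1$. To see this, take two disjoint copies of an instance of three-dimensional matching (Karp, 1972), and use the first coordinate of each triple as its color.

The construction has one lock for each color. A run opens lock $j$ by building the route of an option of color $j$. If two options of other colors share a resource, their routes contain two states which the run cannot tell apart until lock $j$ is open. So, just before the last lock opens, the routes which opened the others must form a packing. Further data make any wrong assignment very expensive.

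### *Units*

A *station* is a triple $(v,r,j)$ with $r\in R_v$ and $j$ a color other than that of $v$. We first define a directed graph, whose vertices are called *units*. They are a root, a hub $H_j$ for each color, and two units $P(v,r,j)$ and $F(v,r,j)$ for each station. The last two belong to *layer* $j$.

Give the options distinct positive even numbers $a_v$. The *route* of $v$ starts at the root, visits all units $P(v,\cdot,\cdot)$ in a fixed order, and ends at the hub of the color of $v$. All its edges are numbered $a_v$. Thus a route of color $j$ avoids layer $j$. The full set of edges is as follows.

- The root has an edge numbered $a_v$ to the next unit on the route of $v$, for each $v$.
- $P(v,r,j)$ has an edge numbered 1 to $F(v,r,j)$.
- For every station $(v',r,j)$, including $v'=v$, the unit $P(v,r,j)$ has an edge numbered $a_{v'}$ to the unit following $P(v',r,j)$ on the route of $v'$.
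- $H_j$ has edges, with distinct positive numbers, to all units of layer $j$.

The numbers are taken polynomially bounded. Let $h\ge4$ be an upper bound for them.

To obtain the automaton $B$, replace each unit by three rings, called its *hall*, *room 0* and *room 1*, and one further state with label 0, called its *gate*. The initial state is the entry of the root's hall. The special transitions are these.

- From position 1 of a hall, input 0 leads to the gate of the unit.
- From a gate, input $u$ leads to the entry of room $u$ of the unit.
- For an edge numbered $c$ from $X$ to $Y$, input 0 leads from position $c$ of room 0 of $X$ to the entry of the hall of $Y$.
- In each room of $F(v,r,j)$, input 0 leads from position $a_v$ to the entry of that room. These are the *key transitions* of layer $j$.

Let $\Lambda$ be $7h$ plus the number of rings. Choose the ring lengths in $[\Lambda,2\Lambda)$. For each fixed $(r,j)$, each of the following four families has a common length as $v$ varies: the rooms 0 of $P(v,r,j)$, the halls of $F(v,r,j)$, the rooms 0 of $F(v,r,j)$, and the rooms 1 of $F(v,r,j)$. No other lengths coincide.

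Two facts will be used repeatedly. All nonidle positions lie in $\{1,\dots,h\}$. Input 0 always leads to a gate or to an idle position.

### *Authorized Paths*

The *word* of an edge numbered $c$ is $1001^c0$. It leads from one hall entry to the next. The word $\langle\pi\rangle$ of a path $\pi$ from the root is the concatenation of the words of its edges. The word of a route is called a *route word*.

Each state of a unit is reached from its hall entry by exactly one *inside word*. This is $1^i$ for position $i$ of the hall, $10$ for the gate, and $10u1^i$ for position $i$ of room $u$.

A path is *authorized* if it is an initial part of a route, possibly empty or the whole route, or a whole route followed by one edge. Define:

- $W_0$, the set of strings $\langle\pi\rangle y$, where $\pi$ is authorized and $y$ is an inside word of its last unit;
- $W$, which consists of $W_0$ and all strings $\langle\pi\rangle y$, where $\pi$ is an authorized path followed by one edge and $y$ is the inside word of a hall state or of the gate of its last unit.

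Both sets are closed under prefixes and have polynomial size. A string of $W$ which leads to a room is in $W_0$. A string of $W-W_0$ which leads to a gate has no proper extension in $W$. A string of $W_0$ which leads into $F(v,r,j)$ begins with a route word of color $j$.

### *Openers and Probes*

Give a gate the type $(\ell,\ell-1)$, where $\ell$ is the length of its room 1. For $d\ge1$, the string $1^d$ then takes any state of type $(\ell,i)$ to a ring state of type $(\ell,i+d \bmod \ell)$. States of different types are separated by some $1^k$ with $1\le k\le4\Lambda$.

An *opener* is a string of one of the forms

$$1^c\,00\,1\,00\,1^a\,00,\qquad 1^c\,00\,1^a\,00,\qquad 1^c\,00, \tag{1}$$

where $0\le c<2\Lambda$ and $a$ is one of the numbers $a_v$.

**LEMMA 2.** *Let $K$ be a packing, possibly empty. Any two distinct states of equal type are taken to states of different types by an opener which uses no $a=a_v$ with $v\in K$. If either state is a gate or a room entry, we can take $c\le h$.*

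*Proof.* If one state is a gate and the other is a ring state, the latter is at the last position of its ring. Then $00$ works.

Otherwise they are corresponding states for two stations $(v,r,j)$ and $(v',r,j)$. The options share a resource, so we may suppose $v\notin K$. Put $a=a_v$. For rooms 0 of the $P$ units use the first form, and for halls of the $F$ units the second, choosing the least $c$ that reaches position 1. For gates of the $F$ units use the second form with $c=0$. For rooms of the $F$ units use the third form, with the least $c$ that reaches position $a$. In each case the path for $v$ takes a key transition and ends at position 0, while the other path ends at position $a$. ∎

For each pair of distinct states fix a *probe* $p=o1^d$. Here $o=\phi$ if the types differ, and otherwise $o$ is given by Lemma 2 with $K$ empty. Choose $1\le d\le2h+1$ so that both resulting states are idle. This is possible because each state excludes at most $h$ values of $d$. The resulting states have different types.

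Call a string *light* if it contains at most $5h$ ones. A probe ends in 1, and all its runs of zeros have length two. Its part after any zero is light. If either state of the pair is a gate or a room entry, the whole probe has at most $4h+2$ ones, so it remains light when one letter is added.

### *The Data*

For a packing $K$, let $E_K$ consist of the nonnull suffixes of the strings $o1^k$, where $0\le k\le4\Lambda$ and $o$ is an opener using no $a=a_v$ with $v\in K$. By Lemma 2, $E_K$ separates the states of $B$. Also $U\subseteq E_K\subseteq E_\emptyset$.

Let $M\ge6$ be an integer. The data $D$ give the values under $B$ of two families of strings.

*Matrix strings.* Take all nonnull prefixes of strings in $(W_0\cup W_0U)E_\emptyset$. Delete each string which, for some $j$, takes a key transition of layer $j$ and does not begin with a route word of color $j$. Every extension of a deleted string is deleted too, because route words take no key transitions.

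*Trap strings.* Number as $\nu=1,2,\dots$ the pairs $\{x,x'\}\subseteq W\cup WU$ which lead to different states. For pair number $\nu$, let $p$ be the probe of those states. Choose $1\le k\le4\Lambda$ so that $xp1^k$ and $x'p1^k$ have different values, and put $n_\nu=\nu(M+1)$. Take all nonnull prefixes of

$$xp\,0^{n_\nu}1^k\qquad\text{and}\qquad x'p\,0^{n_\nu+i}1^k\quad(1\le i\le M). \tag{2}$$

Thus $D$ is prefix-complete and agrees with $B$.

**LEMMA 3.** *If there is a packing of size $m$, then $D$ covers a frame of $B$.*

*Proof.* Let $K$ be the packing. For every unit on a route of $K$, choose the initial part of that route which ends at the unit. For every other unit, of layer $j$ say, choose the route of color $j$ in $K$ followed by the edge from $H_j$ to that unit. These authorized paths form a tree. Their words, followed by all inside words, form a set $T\subseteq W_0$ such that $(T,E_K)$ is a frame.

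It remains to show that no string $xe$ was deleted, where $t\in T$, $x\in\{t\}\cup tU$ and $e\in E_K$. Suppose $xe$ takes a key transition in $F=F(v,r,j)$ and does not begin with a route word of color $j$. Then $t$ leads into neither $H_j$ nor $F$. So $x$ gets no further into $F$ than the entry of its hall.

Entering this hall, entering the gate of $F$, and taking the key transition require three different runs of zeros. The string $e$ has at most three such runs. Hence the hall is entered by the last letter of $x$ or by the first zero of $e$. In either case $t$ leads into a unit which has an edge to $F$. That unit must be $P(v,r,j)$. By the choice of $T$, it follows that $v\in K$.

The gate of $F$ is entered by a zero of $e$ which follows a one of $e$. By (1), the next letter is 0, so the path comes to the entry of room 0. Any later zeros of $e$ are read at positions $1$, $a$ or $a+1$, where $a=a_{v'}$ for some $v'\notin K$. None of these is the even number $a_v$. So no key transition is taken, a contradiction. ∎

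**LEMMA 4.** *Let $A$ agree with $D$ and have at most $M$ states. If two strings of $W\cup WU$ lead to the same state of $A$, they lead to the same state of $B$.*

*Proof.* Otherwise they are a pair $x,x'$ as in (2). Since $n_\nu\ge M$, the state of $A$ reached by $xp0^{n_\nu}$ lies on a cycle of 0-transitions, of some length $i\le M$. So $A$ gives the same value to $xp0^{n_\nu}1^k$ and $x'p0^{n_\nu+i}1^k$. In $B$ the long runs of zeros are read at idle positions, so these two data have different values. ∎

Call a data string *marked* if it ends in $10^i1^k$ with $i\ge M$ and $k\ge1$. This suffix is its *mark*.

**LEMMA 5.**

(a) *Different marked strings have different marks. No gate is entered and no key transition is taken while the mark is read.*

(b) *Let $zw$ be an unmarked data string, where $z$ leads to a gate and $z\notin W_0$. Then $w$ is light or begins with $01$.*

(c) *Let $zw$ be an unmarked data string which does not begin with a route word of color $j$. If the last letter of $z$ takes a key transition of layer $j$, then $w$ is light.*

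*Proof.* (a) Apart from the long runs displayed in (2), all runs of zeros have length at most five. Each long run length occurs in just one of the strings (2), and the run is read at an idle position. The other letters of a mark are ones.

(b) First let $zw$ be a prefix of $xe$, with $x\in W_0\cup W_0U$ and $e\in E_\emptyset$. A string of $W_0\cup W_0U$ which leads to a gate, or to position 1 of a hall, is in $W_0$. Therefore, if the last letter of $z$ were in $x$ or were the first letter of $e$, we would have $z\in W_0$. So it is a later zero of $e$, necessarily preceded by a one. By (1), $w$ is $\phi$ or $0$, or it begins with $01$.

Now let $zw$ be a prefix of $xp0^i$, with $x\in W\cup WU$ and $p$ the probe of a trap. If $z$ is a prefix of $x$, then $x=z$ or $x=zu$ for a letter $u$. So $x$ leads to a gate or a room entry, and $w$ is light. Otherwise $z$ ends with the first zero of a block $001$ of $p$. Again $w$ is $\phi$ or $0$, or it begins with $01$.

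(c) Such matrix strings were deleted. In a trap string the key transition cannot be taken within $x$, since a string of $W$ leading to its source begins with a route word of color $j$. So it is taken by a zero of $p$, and what follows is light. ∎

## 5. ASSIGNMENTS WHICH CANNOT BE REFUTED

Lemma 4 makes wrong assignments expensive. This section shows that certain wrong assignments are nevertheless admissible. A timid run is free to avoid them, but their existence prevents it from promoting.

Call a stage *sound* if the following hold.

1. Its test states lead to distinct states of $B$. Whenever $f(t,u)$ is defined, $tu$ and $f(t,u)$ lead to the same state of $B$.
2. Every test state is the end of a traced string of $W$.

We regard a sound stage as a part of $B$, and call its states *present*. If a state of a ring is present, so is the entry of that ring. If a room entry is present, a traced string of $W_0$ leads to the gate of its unit.

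*Lock $j$ is open* if some route word of color $j$ is traced. Otherwise it is *closed*. In a sound stage with lock $j$ closed, no state in a room of any $F(v,r,j)$ is present.

**LEMMA 6.** *In a sound stage, suppose a gate $\gamma$ is present and no traced string of $W_0$ leads to it. Then neither transition from $\gamma$ can be promoted.*

*Proof.* Neither room entry of the unit is present, so both transitions from $\gamma$ are undefined. Fix $u\in U$ and assign $f(\gamma,u)=\gamma$. We show by Lemma 1 that this is admissible.

A trace which does not reach $\gamma$ follows $B$, so collisions between such traces cause no disagreement. Any other data string has the form $zw$, where $z$ is traced to $\gamma$ in the original stage. Then $z\notin W_0$. The new trace ends at $\gamma$, and its remainder $\bar w$ is $w$ with all leading letters $u$ removed. The value of $zw$ depends only on $w$. Suppose that $zw$ and $z'w'$ are two such strings with $\bar w=\bar w'$.

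Suppose one of them, say $zw$, has a mark $10^i1^k$. By Lemma 5(a) the mark lies in $w$. So the last two runs of $\bar w$ are exactly $0^i$ and $1^k$. Hence $z'w'$ is also marked, and the same reasoning shows that it has the same mark. The two strings are equal.

Suppose both are unmarked and one of them, say $zw$, has value 1. A light string read from a gate cannot pass position $5h$ of any ring, and $5h<\Lambda-1$. So $w$ is not light, and it begins with $01$ by Lemma 5(b). Then $\bar w$ retains all the ones of $w$. Hence $w'$ is not light either, and it too begins with $01$. On strings beginning with $01$ the map $w\mapsto\bar w$ is injective. So $w=w'$, and the values are equal. ∎

**LEMMA 7.** *In a sound stage, suppose lock $j$ is closed and the entry of room 0 of $P(v,r,j)$ is present. Then for $v'\ne v$ the 0-transition from the gate of $P(v',r,j)$ cannot be promoted.*

*Proof.* Suppose that this gate is present and that its 0-transition is undefined. Assign the transition to the entry of room 0 of $P(v,r,j)$. Again we apply Lemma 1.

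Let $Q$ consist of room 0 of $P(v,r,j)$ and all states of $F(v,r,j)$. For $q\in Q$ let $q'$ be the corresponding state for $v'$. The states $q$ and $q'$ have equal labels. Unless one of them takes a key transition, any letter sends them to corresponding states or to a single state.

No room state of $F(v,r,j)$ is present. It follows by induction on a traced string that its end in the new stage is either its true state in $B$, or is some $q\in Q$ while its true state is $q'$.

Suppose data strings $s_1,s_2$ collide, with remainder $y$, and have different values. Their true states before $y$ must differ. So both traces end at some $q\in Q$, and the true states are $q$ and $q'$. Neither string begins with a route word of color $j$. Indeed, such a route avoids layer $j$ and still has an undefined transition, so the trace would have ended outside $Q$.

Read $y$ from $q$ and from $q'$ in $B$. Since the values differ, the two paths stay in corresponding states until one of them, say that of $s_1$, takes a key transition of layer $j$. Let $w$ be the rest of $y$ after this transition. Both paths are now at positions at most $h$, in rooms which cannot be left.

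If $s_1$ is marked, its mark lies in $w$. Then $s_2$ has the same mark, and $s_1=s_2$. If $s_1$ is unmarked, $w$ is light by Lemma 5(c). Both paths then end at positions at most $6h<\Lambda-1$, and both values are 0. Either case is a contradiction. ∎

## 6. THEOREM 1. STEERING A TIMID RUN IS NP-HARD

**THEOREM 1.** *Fix $0<\varepsilon<1/2$. Let the input consist of prefix-complete data $D$ over binary input and output alphabets, with $N$ data strings, and an automaton $B$ which agrees with $D$ and has at most $N^\varepsilon$ states. It is NP-hard to distinguish the following cases.*

(i) *$D$ covers a frame of $B$. In this case some timid run has result $B$.*

(ii) *Every timid run whose result agrees with $D$ creates more than $N^{1-\varepsilon}$ states.*

**COROLLARY.** *Suppose P ≠ NP. Let $g$ be a polynomial time timid rule, which may receive the target as an additional input, and let $0<\varepsilon<1/2$. There are infinitely many inputs of kind (i) on which the guess of $g$ disagrees with $D$ or has more than $N^{1-\varepsilon}$ states.*

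*Proof of Theorem 1.* Construct $B$ and $D$ from a packing instance as in Section 4.

If there is a packing of size $m$, Lemma 3 gives a covered frame $(T,E)$. Promote the nonnull members of $T$ in order of length. Each promotion is permitted because the rows of the matrix for $T$ are complete and distinct. Assign the other transitions as in $B$. This is a timid run with result $B$, and it is the run of Gold's procedure under a suitable order.

Conversely, suppose that a timid run has a result $A$ which agrees with $D$ and has at most $M$ states. We find a packing of size $m-1$.

*Every stage is sound.* The first stage is sound. Consider an assignment $f(t,u)=t'$ made in a sound stage. Choose traced strings $x,x'\in W$ ending at $t,t'$. Then $xu$ and $x'$ lead to the same state of $A$. By Lemma 4 they lead to the same state of $B$. So soundness is preserved.

Consider instead a promotion at $(t,u)$, and let $q$ be the state of $B$ reached by $tu$. This state is not already present, since otherwise $B$ itself would show an assignment to be admissible. So condition 1 is preserved. For condition 2, let $x\in W$ be a traced string ending at $t$. There are three cases.

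- If $q$ is a gate or a ring state other than an entry, the transition extends the inside word of $t$ to that of $q$. So $xu\in W$.
- If $q$ is a hall entry, the transition comes from a room 0. So $x\in W_0$ and $xu\in W$.
- If $q$ is a room entry, the transition comes from the gate. By Lemma 6 we may choose $x\in W_0$. Then $xu\in W_0$.

Thus every stage is sound. Since the last stage is total, it contains all of $B$.

*Locks open one at a time.* All locks are closed at the start and open at the end. The only transitions shared by different route words lie inside the root unit. Each of them is the only transition by which its target can first become present. At the step which defines it, no transition out of that target is yet defined, so this step completes no route word. Hence a step opens at most one lock.

*The last lock gives a packing.* Consider the stage just before the last lock, say lock $j$, opens. For each color other than $j$, choose an option whose route word is traced. Suppose two of these options, $v$ and $v'$, share a resource $r$. Then the entries of room 0 of both $P(v,r,j)$ and $P(v',r,j)$ are present. The later of the two was promoted from its gate while the earlier was present and lock $j$ was closed. This contradicts Lemma 7. So the chosen options form a packing of size $m-1$.

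*Choice of $M$.* There is a polynomial bound $\rho\ge6$ in the size of the packing instance, independent of $M$, such that $B$ has at most $\rho$ states and

$$M\le N\le \rho M.$$

Indeed, there are polynomially many matrix strings and traps. Each trap contributes two branches, of length at most $M$ times a polynomial, and $M+1$ tails of length at most $4\Lambda$. Put $M=\rho^{\lceil1/\varepsilon\rceil}$. The construction then takes polynomial time. Moreover $\rho\le N^\varepsilon$ and $M\ge N/\rho\ge N^{1-\varepsilon}$. So a packing of size $m$ gives case (i), and the absence of a packing of size $m-1$ gives case (ii). ∎

*Proof of the Corollary.* Run $g$, and test whether its guess agrees with $D$ and has at most $N^{1-\varepsilon}$ states. The test always fails in case (ii). If it succeeded on all but finitely many inputs of kind (i), the two cases could be distinguished in polynomial time. ∎

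Gold makes his rule feasible by substituting a table automaton when the timid guess contradicts the data. This does not help on the data constructed here. The table automaton gives one default value to all but finitely many strings, and (2) contains strings of length greater than $M$ with each value. By pumping, it has more than $M$ states.

The theorem also holds for finite acceptors, the usual setting of RPNI and Blue-Fringe. Regard label 1 as acceptance and add the datum that $\phi$ is rejected. Both $B$ and the automaton of Lemma 1 have labeled states, so the same proof applies.

## 7. THEOREM 2. FEW HOLES IN AN UNKNOWN MATRIX

*Nearly covered frame problem.* Given: data $D$ and integers $n,k$. Promise: some $n$-state automaton agrees with $D$ and has a frame with at most $k$ missing strings. Find: an automaton with at most $n$ states which agrees with $D$.

**THEOREM 2.** *Let the input and output alphabets be binary, and let $L$ be the input length. If the frame is also given, the nearly covered frame problem can be solved in time $2^kL^{O(1)}$. If it is not given, then for no computable $f$ can the problem be solved in time $f(k)L^{O(1)}$, unless FPT = W[2], or in time $f(k)L^{o(k)}$, unless ETH fails.*

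*Proof.* The first statement is Gold's hole filling. Try all $2^k$ ways to give values to the missing strings. Whenever every row equals the row of exactly one test state, read off the automaton and compare it with $D$. The promised automaton is among those tried.

For the lower bounds we use the hitting set question: given nonempty subsets $C_1,\dots,C_m$ of a finite set $V$, are there at most $k$ elements which meet all of them? This is W[2]-hard (Downey and Fellows, 1999). Under ETH it has no algorithm with running time $f(k)L^{o(k)}$ (Chen *et al.*, 2006). We construct $D$ and $n$ in polynomial time so that a positive instance satisfies the promise with $3k$ missing strings, while for a negative instance no automaton with at most $n$ states agrees with $D$. Running a proposed algorithm with a clock and checking its answer then decides the instance.

### *The Automata*

Give the pairs $v=(i,a)\in\{1,\dots,k\}\times V$ distinct small integers $p_v\ge2$. The automaton $B_0$ consists of a root ring, rings $X_1,\dots,X_k$, rings $O_v,G_v,G'_v$ for each $v$, and a ring $Z$ of length 1. Thus $Z$ is an absorbing state with label 1. The initial state is the entry of the root. The 0-transitions at nonidle positions are as follows, where $v=(i,a)$.

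| From | To the entry of |
|---|---|
| distinct positive positions of the root | each of the other rings |
| position 1 of $X_i$ | the root |
| position $p_v$ of $X_i$ (transition $\tau_v$) | $O_v$ |
| position 0 of $O_v$ (transition $\sigma_v$) | $G_v$ |
| position $p_v$ of $G_v$ | $X_i$ |
| position $p_v$ of $G'_v$ | $Z$ |

Let $\Lambda$ exceed the number of rings and all these positions by at least two. The rings other than $Z$ have lengths in $[\Lambda,2\Lambda)$, all distinct except that $G_v$ and $G'_v$ have equal length.

Let $T_0$ consist of the strings which go directly to each position of the root, and those which go through one exit of the root directly to each position of another ring. Put

$$E_0=\{1^d:1\le d\le4\Lambda\}\cup\{1^c0:0\le c<2\Lambda\}.$$

The first family separates different types, and the second separates corresponding states of $G_v$ and $G'_v$. So $(T_0,E_0)$ is a frame of $B_0$. Let $x_v\in T_0U$ be the string ending with $\tau_v$, and put $e_v=01^{p_v}0$.

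For a set $K$ of pairs, form $B_K$ by adding a state $o_v$ with label 0 for each $v\in K$. Redirect $\tau_v$ to $o_v$. From $o_v$, input 1 leads to position 1 of $O_v$, and input 0 leads to the entry of $G'_v$.

Call a string *sensitive* if its path in $B_0$ takes some $\tau_v$, takes $\sigma_v$ immediately afterwards, and later leaves $G_v$. All other strings have the same value in $B_0$ and in every $B_K$.

### *The Data*

Put into $D$, with their values under $B_0$, all strings $twe$ which are not sensitive, where $t\in T_0$, $|w|\le2$, and $e$ is in $E_0$ or is some $e_v$.

Let $r_i\in T_0$ lead to the entry of $X_i$, and put $y_v=1^{p_v}001^{p_v}0$. For $v=(i,a)$, the string $y_v$ takes this entry to $Z$ in $B_K$ if $v\in K$, and back to itself otherwise. Add to $D$, with value 1, the sensitive strings

$$\alpha_i=r_i\prod_{a\in V}y_{(i,a)}\quad(1\le i\le k),\qquad
\beta_j=\prod_{i=1}^{k}\Big(r_i\Big(\prod_{a\in C_j}y_{(i,a)}\Big)10\Big)\quad(1\le j\le m).$$

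All of these have value 0 under $B_0$. Put $n=|T_0|+k$.

### *From a Hitting Set to a Frame*

Let $a_1,\dots,a_k$ meet every $C_j$, with repetitions allowed. Put $K=\{(i,a_i):1\le i\le k\}$. Then $B_K$ has $n$ states and agrees with $D$. Let

$$T=T_0\cup\{x_v:v\in K\},\qquad E=E_0\cup\{e_v:v\in K\}.$$

The old states keep their responses to $E_0$. The state $o_v$ responds to $E_0$ as the entry of $O_v$ does, and $e_v$ separates these two states. The proper nonnull suffixes of $e_v$ are in $E_0$. So $(T,E)$ is a frame of $B_K$.

A string $xe$ with $x\in T\cup TU$ and $e\in E$ is missing only if it is sensitive. No member of $E$ contains $00$, so this requires either $x=x_v$, or $x=x_v0$ with $v\in K$. In the first case $e=e_v$, so again $v\in K$. The missing strings are therefore among

$$x_v01^c0\quad\big(c<2\Lambda,\ c\equiv p_v \bmod |G_v|\big)\qquad\text{and}\qquad x_v0e_v,$$

for $v\in K$. There are at most $3k$ of these.

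### *From an Automaton to a Hitting Set*

Let $A$ agree with $D$ and have at most $n$ states. A state of $A$ has *kind* $q$ if it responds to $E_0$ as the state $q$ of $B_0$ does. Since $U\subseteq E_0$, its kind determines its outputs. The strings of $T_0$ lead to $|T_0|$ states of $A$, one of each kind. Call these *basic*.

A transition on $u$ from a state of kind $q$ is *faulty* if it does not lead to a state whose kind is the $u$-successor of $q$ in $B_0$.

Each member of $E_0$ has at most one zero. So a string $twe$ with $t\in T_0$, $|w|\le2$ and $e\in E_0$ is sensitive only if $tw=x_v0$ for some $v$. The data therefore give two facts.

1. No transition from a basic state is faulty.
2. A successor of a basic state can have a faulty transition only if its kind is the entry of some $O_v$.

After $r_i$, the path of $\alpha_i$ in $A$ must visit a nonbasic state. Otherwise, by fact 1, it would follow $B_0$ and have value 0. Let $s_i$ be the first such state. Its kind lies in $X_i$, or in $O_v$ or $G_v$ for some $v=(i,a)$. Hence $s_1,\dots,s_k$ are distinct, and they are all the nonbasic states of $A$.

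Let $J$ be the set of elements $a$ such that, for some $i$, the kind of $s_i$ is the entry of $O_{(i,a)}$. Then $|J|\le k$.

Each $\beta_j$ has different values in $A$ and $B_0$, so its path in $A$ takes a faulty transition. Up to the first such transition, the kinds follow the path in $B_0$. That path visits $O_{(i,a)}$ only for $a\in C_j$. By facts 1 and 2, the source of the first faulty transition is some $s_i$ whose kind is the entry of such a ring. So $J$ meets every $C_j$. ∎

The lower bound persists if we require $k\le\log_2L$. A polynomial time algorithm for that case, combined with exhaustive search when $L<2^k$, would decide the instances just constructed in time $f(k)L^{O(1)}$.
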